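# MAXIMUM LIKELIHOOD, BEST APPROXIMATIONS AND HEAVY TAILS WHEN THE SCALE IS ESTIMATED

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Egger showed that, among smooth symmetric unimodal error laws of known scale, only the exponential power laws make maximum likelihood a best approximation in a fixed norm. We ask how much further one can go if the scale is estimated too. A continuous, positive, symmetric unimodal density then admits such a norm in every $\mathbf R^n$ exactly when it is log-concave. For $C^1$ densities with $-w\rho'(w)/\rho(w)$ strictly increasing on $w>0$, we also characterize those admitting a norm in a given $\mathbf R^n$. Their least possible tail exponent is $n$. If the norm may depend on the approximating subspace, the infimum of the tail exponents in this class that are possible on subspaces of arbitrarily large dimension lies between $4.18\ldots$ and $2\pi/(\pi-2)=5.50\ldots$.

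---

A data vector $z\in\mathbf R^n$ can be fitted from a subspace $K$ in two standard ways. One may choose a norm and take a Best Approximation (BA), that is, a minimizer of $\|z-x\|$ over $x\in K$. Or one may choose an error density $\rho$ and take a Maximum Likelihood Estimate (MLE). Egger [5] proved, for smooth symmetric unimodal $\rho$, that the two agree for all $n$, $K$ and $z$ only if $\rho(w)$ is proportional to $e^{-c|w|^p}$. For other log-concave densities he obtained a norm that depends on $z$. For the Cauchy density he showed that no norm works even on the constant vectors of $\mathbf R^4$.

These results treat the scale of the errors as known. For the exponential power laws this is immaterial, since the fit does not depend on the scale. For other laws, estimating the scale changes the answer.

Throughout, $\rho$ is a continuous, positive, even probability density, nonincreasing on $[0,\infty)$, and $M=-\log(\rho/\rho(0))$. An MLE for $z$ is a maximizer over $x\in K$ of
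$$L(x)=\sup_{\sigma>0}\ \sigma^{-n}\prod_i\rho\big((z_i-x_i)/\sigma\big),$$
the value $+\infty$ being allowed. Equivalently, it minimizes $N(z-x)$, where
$$N(r)=\inf_{\sigma>0}\ \sigma\exp\Big(\frac1n\sum_iM(r_i/\sigma)\Big).\tag{1}$$
We say that $\rho$ is *paired* with $K$ if there is a norm on $\mathbf R^n$ whose BAs from $K$ are exactly the MLEs, for every $z$. The norm may depend on $K$ but not on $z$.

Apart from [5], the closest earlier work concerns the shape of the likelihood. Burridge [2] and Pratt [11] observed that, for log-concave errors, the log likelihood is concave in $(x/\sigma,1/\sigma)$. A related transformation of the likelihood is used for penalized regression in [12]. For heavy tails, Copas [3] treated the Cauchy law and the constant vectors (see also [6]), and Kent and Tyler [8] treated location and scatter for Student laws and related estimators.

Here both the subspace and the density are allowed to vary. Theorems 1 and 2 decide when one norm serves all subspaces. The main results, Theorems 4 and 6, bound from both sides how heavy the tails can be when a norm need only serve one subspace of large dimension. From Theorem 2 on, we impose a monotonicity condition that makes the scale estimate unique.

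We write $|r|$ for the Euclidean length, $|r|_0$ for the number of nonzero entries, and $\mathbf R^S$ for the vectors supported in $S$. The function $N$ is absolutely homogeneous, invariant under permutations and sign changes, and nondecreasing in each $|r_i|$. Its zero set is therefore a union of coordinate subspaces. It is also continuous: it is an infimum of continuous functions, and $N(r')\ge(1-\varepsilon)N(r)$ for $r'$ near $r$ by monotonicity.

We shall often use the following fact.

(Z) *If $\rho$ is paired with $K$, then each coset $z+K$ contains at most one zero of $N$. In particular, $N>0$ on $K\setminus\{0\}$.*

Indeed, the zeros in a coset form a finite union of affine subspaces. If there are any, they are the residuals of the BAs, so they also form a compact convex set.

**THEOREM 1.** *The density $\rho$ is paired with every subspace of every $\mathbf R^n$ if and only if it is log-concave. In that case $N$ is itself a norm.*

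PROOF. If $M$ is convex, so is $\exp(n^{-1}\sum M(r_i))$. The expression under the infimum in (1) is its perspective, which is jointly convex in $(r,\sigma)$. Hence $N$ is convex. Also $M(w)\ge c|w|-C$ with $c>0$, which gives $N(r)\ge e^{-C/n}c|r_i|/n$. Thus $N$ is a norm.

Conversely, suppose that all subspaces are paired. Take $K$ spanned by $e_1-e_2$. The minimizers of $N$ on the coset of $(a,b,y)$ form a nonempty convex set, invariant under exchange of the first two coordinates. As in Example 1 of [5], it contains the symmetric point, so
$$N\Big(\frac{a+b}2,\frac{a+b}2,y\Big)\le N(a,b,y).\tag{2}$$
By (Z), $N(e_1)>0$ in $\mathbf R^2$. Hence $g(s)=M(s)-\log s\ge|\log s|-C$, and the minimizers of $g$ form a compact set $W\subset(0,\infty)$. Let $s_0=\max W$.

If $y$ consists of $l$ ones and $j$ zeros, then
$$n\log N(a,b,y)=\inf_{s>0}\big[\,l\,g(s)-(j+2)\log s+M(sa)+M(sb)\big].$$
Subtract $l\min g$ and let $l\to\infty$. The limit is the minimum over $W$ of the last three terms. Now add $(j+2)\log s_0$ and let $j\to\infty$. The limit is $M(s_0a)+M(s_0b)$. Applying this to both sides of (2) shows that $M$ is midpoint convex, hence convex. □

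Thus the dependence on $z$ in Theorem 2 of [5] disappears once the scale is estimated. In a fixed dimension still more densities are admitted.

Put $\psi=M'$ and $\chi(w)=w\psi(w)$. Call $\rho$ *regular* if it is $C^1$ and $\chi$ is strictly increasing on $[0,\infty)$. This is the usual condition for a unique scale estimate (compare [8]). It holds for the Student laws and for all $C^1$ log-concave $\rho$. The *tail exponent* of a regular density is
$$\gamma=\lim_{w\to\infty}\chi(w)\in(1,\infty].$$
If $\gamma$ is finite, then $\rho(w)=|w|^{-\gamma+o(1)}$. We write $\alpha=n/\gamma$.

If $|r|_0<\alpha$, then $N(r)=0$, because $M(w)\le C+\gamma\log^+|w|$. If $|r|_0>\alpha$, the infimum in (1) is positive and is attained at the unique solution $\sigma(r)$ of
$$\sum_i\chi(r_i/\sigma)=n.$$
Put $\sigma(r)=0$ when $|r|_0\le\alpha$. For every $r$ and every $s>0$, the numbers $\sigma(r)-s$ and $\sum\chi(r_i/s)-n$ have the same sign. Hence $\sigma$ is continuous on $\mathbf R^n$. It is also absolutely homogeneous.

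Finally, define $\Psi$ on $(0,\gamma)$ by $\Psi(\chi(w))=\psi(w)$ for $w>0$.

**THEOREM 2.** *Let $\rho$ be regular and $n\ge2$. The following are equivalent.*

(a) *$\rho$ is paired with every subspace of $\mathbf R^n$.*

(b) *$N$ is a norm on $\mathbf R^n$.*

(c) *$\gamma\ge n$, and the function $H(v)=\sum_i\int_1^{v_i}\log\Psi$ is convex on $\Delta=\{v:v_i>0,\ \sum v_i=n\}$.*

PROOF. Clearly (b) implies (a). Assume (a). By (Z), $N>0$ away from $0$, so $B=\{N\le1\}$ is compact. For a linear functional $f\ne0$, the minimizers of $N$ on $\{f=1\}$ form a convex set. By homogeneity, so do the maximizers of $f$ on $B$. Every boundary point of $\operatorname{conv}B$ is a convex combination of such maximizers for some $f$, and so lies in $B$. Since $B$ is star-shaped, $B=\operatorname{conv}B$. This proves (b).

If $\gamma<n$, then $N(e_1)=0$, and both (b) and (c) fail. So assume $\gamma\ge n$. The equations $v_i=\chi(r_i)$ identify
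$$\Gamma=\{r:r_i>0,\ \sigma(r)=1\}$$
with $\Delta$. Integration by parts gives, for $v=\chi(w)$,
$$M(w)=v-v\log\Psi(v)+\int_1^v\log\Psi+\text{const}.$$
On $\Gamma$ we have $n\log N(r)=\sum M(r_i)$. For $r,r'\in\Gamma$ it follows that
$$n\log\frac{N(r')}{N(r)}=\big[H(v')-H(v)-\langle\nabla H(v),v'-v\rangle\big]+\sum v_i'\log\frac{\psi(r_i)}{\psi(r_i')}.$$
Thus $H$ is convex if and only if
$$\sum v_i'\log\frac{\psi(r_i)}{\psi(r_i')}\le n\log\frac{N(r')}{N(r)}\qquad(r,r'\in\Gamma).\tag{3}$$

On the other hand, $N$ is a norm if and only if
$$\frac1n\sum\psi(r_i)r_i'\le\frac{N(r')}{N(r)}\qquad(r,r'\in\Gamma).\tag{4}$$
To see this, note that $N\le\exp(n^{-1}\sum M(r_i))$, with equality on $\Gamma$. If $N$ is a norm, its only subgradient at $r\in\Gamma$ is therefore $(N(r)\psi(r_i)/n)_i$, and (4) follows. Conversely, (4) is an equality when $r=r'$, so it gives
$$N(y)=\sup_{r\in\Gamma}\frac{N(r)}n\sum\psi(r_i)|y_i|$$
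for $y\in\Gamma$. By homogeneity and monotonicity the right side is finite everywhere, and so is a norm. The equality extends to all $y$ by homogeneity, symmetry and continuity.

The left side of (4) equals $\sum(v_i'/n)\,\psi(r_i)/\psi(r_i')$, so (4) implies (3) by the inequality of the means. Conversely, assume (3), and let $A$ denote the left side of (4). Put $v_i''=\psi(r_i)r_i'/A$. Then $v''\in\Delta$. Let $r''$ be the corresponding point of $\Gamma$. Since $v_i''=\psi(r_i'')r_i''$,
$$n\log A=\sum v_i''\log\frac{\psi(r_i)}{\psi(r_i'')}+\sum v_i''\log\frac{r_i'}{r_i''}.$$
The first sum is at most $n\log(N(r'')/N(r))$ by (3). Since $M(e^t)$ is convex in $t$, the second is at most
$$\sum\big(M(r_i')-M(r_i'')\big)=n\log\big(N(r')/N(r'')\big).$$
Adding gives (4). □

REMARKS. The equivalence of (b) and (c) is modeled on the description of lattice norms by their entropy functions; see Kalton [7].

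For $n\ge3$, apply (c) along $(t+s,t-s,v_3,\dots,v_n)$. This shows that $\Psi$ is nondecreasing on $(0,n/2)$. Since $\int\chi\rho=1$, a density satisfying (c) is therefore log-concave on a central interval of probability at least $1-2/n$. Outside that interval it need not be log-concave, and the bound $\gamma\ge n$ is attained.

**EXAMPLE 1.** Let $\rho$ be proportional to $(1+w^2)^{-\gamma/2}$, the Student law with $\gamma-1$ degrees of freedom. Then $\Psi(v)^2=v(\gamma-v)$. The second derivative of $H$ in a direction $d$ with $\sum d_i=0$ is
$$\frac12\Big(T-\sum\frac{d_i^2}{\gamma-v_i}\Big),\qquad T=\sum\frac{d_i^2}{v_i}.$$
By the Cauchy–Schwarz inequality,
$$d_i^2=\Big(\sum_{j\ne i}d_j\Big)^2\le(n-v_i)(T-d_i^2/v_i).$$
This rearranges to $d_i^2/(n-v_i)\le v_iT/n$. Summing over $i$ shows that $H$ is convex when $\gamma\ge n$. So the Student law has a norm for all subspaces of $\mathbf R^n$ exactly when it has at least $n-1$ degrees of freedom.

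Theorem 2 rules out a fixed power tail as $n$ grows, but the subspace responsible is a coordinate axis. In practice a norm is needed for only one subspace, which may be well chosen. The next theorem gives an obstruction on every subspace, whatever the shape of the regular density.

**THEOREM 3.** *Let $\rho$ be regular, with tail exponent $\gamma<\infty$, and paired with $K\subset\mathbf R^n$. If $x\in K$ and $|S|\le n/\gamma-3$, then*
$$\sum_{i\in S}|x_i|\le\sum_{i\notin S}|x_i|.$$

PROOF. We may assume that $x\ne0$ and that $S$ is nonempty. Since $\psi$ vanishes at $0$ and at $\infty$, it attains its maximum at some $w_*>0$. Define $\xi\in\mathbf R^S$ by $\xi_i=\pm w_*$, with $\xi_ix_i\ge0$. We shall find an MLE residual with scale $1$ that equals $\xi$ on $S$.

Let $m$ be the largest integer less than $\alpha$, so that $|S|\le m-2$. A vector with at most $2m$ nonzero entries is a difference of two zeros of $N$. By (Z), $K$ contains no such vector except $0$, so $\dim K\le n-2m$. Each space $K+\mathbf R^S+\mathbf R^T$ with $|T|\le m+1$ is therefore proper. Choose $q$ outside all of them.

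For $\zeta\in\mathbf R^S$ and $t\in\mathbf R$, consider the data $\zeta+tq$.

(i) If $t=0$, the only MLE residual is $\zeta$, by (Z), and $\sigma(\zeta)=0$.

(ii) If $t\ne0$, every residual $r$ has $|r|_0>m+1\ge\alpha$, so $\sigma(r)>0$.

Let $\|\cdot\|$ be the norm of the pairing. The norm $\|\cdot\|+|\cdot|/j$ is strictly convex. Its BA residual $r^j$ for the data $\zeta+tq$ is thus an odd continuous function of $(\zeta,t)$. Put $\tau_j(t)=\max(-1,\min(1,jt))$. The map
$$(\zeta,t)\longmapsto\big(r^j|_S,\ \tau_j(t)\,\sigma(r^j)\big)$$
from the unit sphere of $\mathbf R^S\times\mathbf R$ into $\mathbf R^S\times\mathbf R$ is odd and continuous. Compose it with the orthogonal projection onto $(\xi,1)^\perp$. By the Borsuk–Ulam theorem the composition has a zero, so the map takes a value on the line through $(\xi,1)$.

Let $j\to\infty$ along a subsequence. We obtain a point $(\zeta,t)$ of the sphere, a BA residual $r$ of $\zeta+tq$ for $\|\cdot\|$, and numbers $c$ and $\tau$ with
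$$(r|_S,\ \tau\sigma(r))=c\,(\xi,1).$$
Here $|\tau|=1$ if $t\ne0$.

If $t=0$, then (i) gives $c=0$ and then $\zeta=0$, which is impossible. Hence $t\neq0$, and $|c|=\sigma(r)>0$ by (ii). Replacing $r$ by $r/c$, we have an MLE residual with $\sigma(r)=1$ and $r|_S=\xi$.

For every real $s$,
$$\sum M(r_i)=n\log N(r)\le n\log N(r+sx)\le\sum M(r_i+sx_i).$$
Therefore $\sum\psi(r_i)x_i=0$, and
$$\psi(w_*)\sum_{i\in S}|x_i|=-\sum_{i\notin S}\psi(r_i)x_i\le\psi(w_*)\sum_{i\notin S}|x_i|.\qquad\square$$

The conclusion of Theorem 3 is, apart from strictness, the condition under which $\ell^1$ approximation corrects $|S|$ arbitrary errors. For Gaussian random subspaces, Dwork, McSherry and Talwar [4] found the critical fraction of errors to be
$$p_0=P\big(|g|>\sqrt{2\log2}\,\big)=0.2390\ldots,$$
where $g$ is standard normal. The proof of the next theorem shows that no subspace of large dimension does appreciably better.

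**THEOREM 4.** *If a regular density with tail exponent $\gamma$ is paired with a subspace of dimension $k\ge1$, in any $\mathbf R^n$, then*
$$1/\gamma\le p_0+4k^{-1/3}.$$
*In particular, a regular density paired with subspaces of arbitrarily large dimension has $\gamma\ge1/p_0=4.18\ldots$, and so has a finite third absolute moment.*

PROOF. We may assume that $\gamma<\infty$ and $\eta=k^{-1/3}\le1/2$.

We first put $K$ in Lewis's position [9]. Among the $n\times k$ matrices $A$ with range $K$ and $\det A^TA=1$, take one minimizing the sum of the Euclidean lengths of the rows. Write its rows as $c_iy_i$, with $c_i\ge0$ and $|y_i|=1$. Replacing $A$ by $Ae^{tB}$, with $B$ symmetric of trace zero, and differentiating gives $\sum c_i\langle y_i,By_i\rangle=0$. After rescaling, then, $\sum c_iy_iy_i^T=I$. Consequently
$$\sum_i c_i=k,\qquad\sum_{i,j}c_ic_j\langle y_i,y_j\rangle^2=k.$$

Let $F(w)=|w|$ for $|w|>t$, and $F(w)=-|w|$ otherwise. Then
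$$EF(g)=\sqrt{2/\pi}\,(2e^{-t^2/2}-1).$$
This exceeds $1/2$ at $t=1/2$ and vanishes at $t=\sqrt{2\log2}$. Choose $t$ between these values so that $EF(g)=\eta$, and put $p=P(|g|>t)$. Then
$$\eta=2E\big[\,|g|;\ t<|g|\le\sqrt{2\log2}\,\big]\ge p-p_0.$$

Let $G$ be a standard normal vector in $\mathbf R^k$, and set
$$g_i=\langle y_i,G\rangle,\qquad x_i=c_ig_i,\qquad S=\{i:|g_i|>t\}.$$
Then $x\in K$ and $E|S|=np$. The variable
$$Y=\sum_{i\in S}|x_i|-\sum_{i\notin S}|x_i|=\sum c_iF(g_i)$$
has mean $\eta k$.

Since $F$ is even, its Hermite expansion has no linear term. Since also $EF(g)^2=1$, we get
$$\operatorname{Cov}(F(g_i),F(g_j))\le\langle y_i,y_j\rangle^2.$$
Hence $\operatorname{Var}Y\le k$, and Chebyshev's inequality gives $P(Y\le0)\le1/(\eta^2k)=\eta$.

By Theorem 3, $|S|>n/\gamma-3$ whenever $Y>0$. So $np\ge(1-\eta)(n/\gamma-3)$. As $n\ge k$,
$$\frac1\gamma\le\frac{p_0+\eta}{1-\eta}+3\eta^3\le p_0+4\eta.\qquad\square$$

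We now construct densities that come near this bound. The first step produces a norm from the MLEs. Results of this kind, realizing a set-valued map as a metric projection, are due to Brown [1]. We include the short proof.

**LEMMA.** *Suppose that $N>0$ on $K\setminus\{0\}$. Then every $z$ has a nonempty compact set of MLEs. If all these sets are convex, then $\rho$ is paired with $K$.*

PROOF. By continuity and homogeneity there are $c,C>0$ such that $N(z-x)\ge c|x|$ for $x\in K$ with $|x|\ge C|z|$. This gives the first assertion.

Let $Q$ be the orthogonal projection onto $K^\perp$. The same estimate shows that the set $Z$ of MLE residuals $r$ with $|Qr|=1$ is bounded. It is also closed and symmetric, and $QZ$ is the unit sphere of $K^\perp$. So
$$B=\operatorname{conv}\big(Z\cup\{x\in K:|x|\le1\}\big)$$
is the unit ball of a norm, and $\|r\|\ge|Qr|$.

Suppose $|Qr|=1$. Since the Euclidean ball is strictly convex, $r\in B$ exactly when $r$ is a convex combination of points of $Z\cap(r+K)$. By hypothesis this means $r\in Z$. Thus $\|\cdot\|$ and $N$ have the same minimizers on $r+K$. Homogeneity handles the other cosets different from $K$. On $K$ itself both are minimized only at $0$. □

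The lemma also shows that Theorem 3 is not an artifact of allowing $L=+\infty$. Suppose that $\rho$ is regular and every nonzero vector of $K$ has more than $2\alpha$ nonzero entries. Then a coset contains at most one zero of $N$. So if the pairing fails, some $z$ with bounded likelihood has a nonconvex set of MLEs.

We shall specify a density by prescribing $\psi^2$ as a function of $\chi$. Let $a$ be continuous, convex and strictly decreasing on $[0,1]$, with $\int_0^1a=0$. Put
$$h(u)=2\int_0^ua,\qquad\theta(u)=1-\frac{u\,a(u)}{h(u)},\qquad w(u)=\frac u{\sqrt{h(u)}}.$$
On $(0,1)$ we have $h>0$ and $\theta\ge1/2$. The functions $u/h$ and $\theta$ extend continuously to $u=0$.

Since $w'=\theta/\sqrt h$, the function $w$ increases from $0$ to $\infty$. Let $u(w)$ be its inverse, extended evenly, and let
$$\varphi(w)=u(w)/w=\operatorname{sign}(w)\sqrt{h(u(w))},\qquad\varphi(0)=0.$$
Then
$$u'=\varphi/\theta,\qquad\varphi'=a/\theta,\tag{5}$$
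with $a$ and $\theta$ evaluated at $u(w)$. In particular $\varphi$ is $C^1$ on $\mathbf R$.

For $1<\gamma<\infty$, let $\rho_{a,\gamma}$ be the density with $\psi=\gamma\varphi$. It has $\chi=\gamma u$, so it is regular with tail exponent $\gamma$. Moreover $a(1)<0$ gives $1-u(w)=O(w^{-2})$, whence $\rho_{a,\gamma}(w)\sim C|w|^{-\gamma}$.

**THEOREM 5.** *Suppose that*
$$\sum a(u_i)x_i^2>0\tag{6}$$
*for all nonzero $x\in K$ and all $u\in[0,1]^n$ with $\sum u_i=n/\gamma$. Then every $z$ has exactly one MLE with respect to $\rho_{a,\gamma}$, and $\rho_{a,\gamma}$ is paired with $K$.*

PROOF. By convexity, $a(1/2)\le0$. If a nonzero $x\in K$ had $|x|_0\le2\alpha$, we could take $u_i\ge1/2$ on its support and violate (6). Hence
$$|x|_0>2\alpha\qquad(0\ne x\in K).\tag{7}$$
In particular $N>0$ on $K\setminus\{0\}$, and by the lemma it suffices to prove uniqueness. We may assume $\{0\}\ne K\ne\mathbf R^n$.

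Call $z$ generic if $|z-x|_0>\alpha$ for all $x\in K$. By (7), $\dim K\le n-\lfloor2\alpha\rfloor$, and so $\dim K+\lfloor\alpha\rfloor<n$. Thus generic $z$ are dense.

Where $|r|_0>\alpha$, the function $\sigma(r)$ is $C^1$ by the implicit function theorem. The gradient of $\log N$ there has entries $\psi(r_i/\sigma)/(n\sigma)$, so $\log N$ is $C^2$. We claim that each such $r$ that is critical for $\log N$ on $r+K$ is a nondegenerate local minimum on $r+K$.

Rescale so that $\sigma(r)=1$, and put $u_i=u(r_i)$. Then $\sum u_i=\alpha$, and $\sum\varphi(r_i)x_i=0$ for $x\in K$. For $x\in K$ and $b\in\mathbf R$, let
$$J(t)=nbt+\sum M\big((r_i+tx_i)e^{-bt}\big).$$
Write $a_i=a(u_i)$, $\theta_i=\theta(u_i)$, $s_i=\operatorname{sign}(r_i)\sqrt{u_i}$ and $d_i=\sqrt{u_i/h(u_i)}$. Then $r_i=s_id_i$ and $\theta_i=1-a_id_i^2$. Using (5) and $\sum\varphi(r_i)x_i=0$, we find
$$\begin{aligned}
\frac{J''(0)}\gamma&=\sum\big[\varphi'(r_i)(x_i-br_i)^2+b^2u_i\big]\\
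&=\sum\frac{a_ix_i^2-2b\,a_ir_ix_i+b^2u_i}{\theta_i}\\
&=\sum\frac{(bs_i-a_id_ix_i)^2}{\theta_i}+\sum a_ix_i^2 .
\end{aligned}$$
By (6) this is positive unless $(x,b)=(0,0)$. So the joint Hessian in the fit and the logarithm of the scale is positive definite. The Hessian of $n\log N$ along $K$ is a Schur complement of it, and the claim follows.

For generic $z$, the function $\log N(z-x)$ is $C^2$ on $K$ and tends to infinity with $x$. We argue as in [10]. Each trajectory of its descending gradient flow converges to one of its nondegenerate minima. Their basins are open and disjoint and cover $K$. Hence there is only one minimum, and every sublevel set is connected.

For arbitrary $z$, the set of MLEs is connected. Otherwise some bounded open $V\subset K$ contains an MLE, omits another, and has none on its boundary. The values of $N(z-x)$ at these two MLEs are less than its minimum on $\partial V$. This persists for generic $z'$ near $z$ and gives a disconnected sublevel set, a contradiction.

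Finally, by (7) at most one MLE has $|z-x|_0\le\alpha$, and the others are isolated by the claim. So the set of MLEs is a single point. □

**EXAMPLE 2.** The choice $a(u)=1/2-u$ gives the Student laws. When $K$ consists of the constant vectors, (6) says that $\gamma>2$, and we recover the known uniqueness of the location estimate [8].

The Cauchy law is the limiting case $\gamma=2$. Let $n\ge3$, and let $z$ have distinct entries. The proof above shows that $N(z-x)$ is quasiconvex on the line $K$ for $\gamma>2$. All residuals have more than $n/2$ nonzero entries, so we may let $\gamma\downarrow2$. Continuity then gives quasiconvexity for every $z$.

By the lemma, the Cauchy law is paired with the constants. For the vector $z=(c,c,-c,-c)$ used in [5], and $x=(t,t,t,t)$, one finds $N(z-x)=|c-t|+|c+t|$. The MLEs now fill a segment, in agreement with [3].

Condition (6) is linear in $a$. This allows us to fit $a$ to the distribution of the coordinates of a vector in a random subspace.

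**THEOREM 6.** *Let $2\pi/(\pi-2)<\gamma<\infty$. There are a regular density with $\rho(w)\sim C|w|^{-\gamma}$ and a constant $c>0$ with the following property. If $1\le k\le cn$ and $K$ is a uniformly distributed $k$-dimensional subspace of $\mathbf R^n$, then, with probability at least $1-2e^{-cn}$, the density is paired with $K$ and every $z$ has a unique MLE.*

PROOF. Let $G_1$ and $G_3$ be the chi-square distribution functions with one and three degrees of freedom. They satisfy $dG_3(s)=s\,dG_1(s)$.

The number $p_1=\int G_3\,dG_1$ is the probability that a $\mathrm{Beta}(1/2,3/2)$ variable exceeds $1/2$. Thus
$$p_1=\frac4\pi\int_{\pi/4}^{\pi/2}\cos^2t\,dt=\frac12-\frac1\pi,$$
and the hypothesis says that $1/\gamma<p_1$.

Define $a$ by
$$a(G_3(s))=1-p_1-G_1(s),\qquad0\le s\le\infty.$$
Then $a'(G_3(s))=-1/s$, so $a$ is strictly decreasing and convex. Also
$$\int_0^1a=1-p_1-\int G_1\,dG_3=0.$$
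We take $\rho=\rho_{a,\gamma}$ and verify (6).

For $s\ge0$, the convex function $u\mapsto s\,a(u)+u$ is least at $u=G_3(s)$. Call its minimum $\lambda(s)$. Since $|a|\le1$, the function $\lambda$ is $1$-Lipschitz, and $\lambda(0)=0$. For standard normal $g$,
$$E\lambda(g^2)=\int a(G_3)\,dG_3+\int G_3\,dG_1=p_1.$$
Whenever $\sum u_i=n/\gamma$, the definition of $\lambda$ gives
$$\sum a(u_i)x_i^2\ge\sum\lambda(x_i^2)-n/\gamma.\tag{8}$$

Realize $K$ as the range of an $n\times k$ matrix $A$ with independent standard normal entries, and put $3\eta=p_1-1/\gamma$. We use three standard estimates [13].

First, for a fixed unit vector $y$ and $x=Ay$, the variables $\lambda(x_i^2)$ are independent and subexponential, since $|\lambda(s)|\le s$. Bernstein's inequality gives
$$\sum\lambda(x_i^2)\ge n(p_1-\eta)$$
except with probability $e^{-c_1n}$, where $c_1>0$ depends only on $\eta$. Second, the operator norm of $A$ is at most $3\sqrt n$ except with probability $e^{-n/2}$. Third, the unit sphere of $\mathbf R^k$ has an $\eta/18$-net of at most $(1+36/\eta)^k$ points.

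If $c$ is small enough, then with probability at least $1-2e^{-cn}$ the first bound holds throughout the net and the second holds as well. For unit vectors $y,y'$ with images $x,x'$ we then have
$$\sum\big|\lambda(x_i^2)-\lambda(x_i'^2)\big|\le|x-x'|\,|x+x'|\le18n\,|y-y'|.$$
Hence $\sum\lambda(x_i^2)\ge n(p_1-2\eta)>n/\gamma$ for every unit vector $y$. By (8) and homogeneity, (6) holds, and Theorem 5 applies. □

To summarize, estimating the scale enlarges the exponential power family of [5] to the log-concave laws, if one norm is to serve all subspaces in each dimension. If the norm may be chosen for the subspace, power tails become possible. Let $\gamma^*$ be the infimum of the tail exponents of regular densities paired with subspaces of arbitrarily large dimension. Theorems 4 and 6 give
$$4.18\ldots=\frac1{p_0}\ \le\ \gamma^*\ \le\ \frac{2\pi}{\pi-2}=5.50\ldots.$$
Such a density must have a finite third absolute moment, but need not have a finite fifth. The Cauchy law has a norm for fitting constants, but has none for any subspace of sufficiently large dimension. We have not determined the exact value of $\gamma^*$, nor whether the lower bound holds without regularity.
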